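# Optimal weights in the exact penalty method for semi-infinite programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The penalty function $f+\epsilon^{-\alpha}G+\sigma\epsilon^{\beta}$ of Lin, Loxton, Teo, Wu and Yu measures infeasibility by an integral $G$ over the index set. We ask how small the ratio $\alpha/\beta\ge 1$ can be if the measure in this integral is chosen freely and the penalty function must be exact for every objective. We treat inequality constraints in $n\ge2$ variables, with compact feasible and index sets, under the Mangasarian–Fromovitz constraint qualification. If the constraint gradients are uniformly Lipschitz, then an average of Lagrange multipliers gives exactness at the ratio $(n+1)/2$, whatever the index set, and this bound is sharp. For linear constraints with a subanalytic feasible set, the least ratio is $1+k/2$, where $k$ is the largest number of nonzero principal curvatures of the boundary. For analytic constraints indexed by intervals, it is $1$ when finitely many constraints suffice, and otherwise $1+1/(2m)$ for some positive integer $m$. Finally, for normalized linear constraints and the ratio $(n+1)/2$, we compute the infimum over probability measures of the local threshold for $\sigma$. It is given by a curvature integral, with no smoothness assumption on the feasible set.

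*Keywords:* Exact penalty function, Semi-infinite programming, Error bound, Lagrange multiplier, Curvature

## 1. Introduction

We study the semi-infinite programming problem

$$\text{minimize}\quad f(x) \tag{1a}$$
$$\text{subject to}\quad \varphi(x,\omega)\le 0,\quad \omega\in\Omega, \tag{1b}$$
$$x\in X, \tag{1c}$$

where $X\subset\mathbb R^n$ is a compact box, $n\ge2$, $\Omega$ is a compact metric space, and $f:\mathbb R^n\to\mathbb R$ is continuously differentiable. The function $\varphi$ and its gradient $\nabla\varphi$ with respect to $x$ are continuous on $\mathbb R^n\times\Omega$. This will be called Problem (P). Several families of constraints can be combined by taking the disjoint union of their index sets, and an ordinary inequality corresponds to an isolated point of $\Omega$. We do not consider equality constraints.

A common way to handle (1b) is to penalize an integral of the violation. However, a point just outside the feasible set may violate only a set of constraints of very small measure, and exactness is then lost. Conn and Gould in [4] compensated for this by dividing the integral by the measure of the violated set. Yang et al. in [16] studied lower order penalty functions, including ones of integral type, and compared their exactness. More recently, Bigi and Tomassini in [2] avoided integration by penalizing the largest violation over an adaptively chosen finite set.

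A different approach, introduced by Huyer and Neumaier in [10] and adapted to (1b) by Yu et al. in [17], adds a decision variable $\epsilon$. Lin et al. in [11] simplified the resulting penalty function to

$$F_\sigma(x,\epsilon)\triangleq\begin{cases} f(x), & \text{if }\epsilon=0,\ G(x)=0,\\ f(x)+\epsilon^{-\alpha}G(x)+\sigma\epsilon^\beta, & \text{if }\epsilon>0,\\ \infty, & \text{otherwise},\end{cases} \tag{2}$$

where $1\le\beta\le\alpha$ and, writing $s_+=\max\{s,0\}$,

$$G(x)\triangleq\int_\Omega \varphi(x,\omega)_+^2\,d\mu(\omega). \tag{3}$$

In [11], the measure $\mu$ is Lebesgue measure on finitely many intervals, with a unit mass for each ordinary constraint. Exactness is proved there under an Assumption (A3), which requires each family of constraints to satisfy, locally, an inequality of the form

$$\max_{\omega}\varphi(x,\omega)_+^2\le L\int\varphi(x,\omega)_+^2\,d\omega. \tag{4}$$

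This assumption is restrictive. We will see in Section 5 that it fails for the second test problem in [11].

Eliminating $\epsilon$ from (2) leaves a penalty term proportional to $G^{1/(r+1)}$, where $r\triangleq\alpha/\beta$; see [11], and [6] for a general theory of such reductions. For $r=1$ this term preserves convexity, whereas for large $r$ it is close to a discontinuous function. Thus, a small ratio is desirable. The feasible set does not depend on $\mu$, and this suggests two questions:

(i) What is the least ratio $r$ for which some measure $\mu$ makes (2) exact?

(ii) How small can a good choice of $\mu$ make the penalty parameter?

To our knowledge, these questions have not been studied. The closest estimates are the level-set bounds of Mohajerin Esfahani et al. in [13], which concern a given measure. For constraints that are Lipschitz on a $d$-dimensional cube of indices, they lead, through Theorem 1 below, to the ratio $d+1$.

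We show that, under a standard constraint qualification and for uniformly Lipschitz gradients, the dependence on the index set can be removed: the ratio $(n+1)/2$ is always attainable, even for nonconvex problems (Theorem 2). We then answer question (i) exactly for linear constraints with a definable feasible set (Theorem 3) and for analytic constraints on intervals (Theorem 4). Theorem 5 answers a local form of question (ii) for normalized linear constraints at the ratio $(n+1)/2$.

Several ideas come from the approximation of convex bodies by polytopes. The proof of Theorem 2 adapts Dudley's projection argument in [8]. The curvature integral in Theorem 5 is the one that Schneider [14] and Gruber [9] found in the best Hausdorff approximation of smooth convex bodies.

## 2. A Weighted Penalty Function for Problem (P)

### 2.1. Definition of an Exact Weight

Let

$$V(x)\triangleq\max_{\omega\in\Omega}\varphi(x,\omega),\qquad K\triangleq\{x\in X: V(x)\le0\},\qquad Z\triangleq\{x\in X:V(x)=0\}.$$

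For $y\in Z$ and $t\ge0$, define

$$\Omega(y,t)\triangleq\{\omega\in\Omega:\varphi(y,\omega)\ge -t\}.$$

The indices in $\Omega(y,0)$ are said to be *active* at $y$. The following conditions are assumed throughout the paper.

**(H1)** The feasible set $K$ is nonempty and lies in the interior of $X$.

**(H2)** For each $y\in Z$, there is a vector $p$ such that $p^\top\nabla\varphi(y,\omega)<0$ for all $\omega\in\Omega(y,0)$.

Condition (H1) means that any bounds that can be active are listed in (1b). Condition (H2) is the Mangasarian–Fromovitz constraint qualification. Together, they give $Z=\partial K$.

A *weight* is a finite Borel measure $\mu$ on $\Omega$ that is positive on every nonempty open set. For any weight, the function $G$ in (3) is continuously differentiable, and its zero set in $X$ is $K$. We fix one weight $\mu_0$ for later use. Given $\bar\epsilon>0$, Problem $(\mathrm P_\sigma)$ is to minimize $F_\sigma$ on $X\times[0,\bar\epsilon]$.

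We say that the penalty function is *exact for $f$* if, for each real number $B$ and all sufficiently large $\sigma$, every local solution $(x,\epsilon)$ of Problem $(\mathrm P_\sigma)$ with $F_\sigma(x,\epsilon)\le B$ yields a local solution $x$ of Problem (P). This is the conclusion of [11, Theorem 4]. The weight $\mu$ is *$r$-exact* if the penalty function is exact for every continuously differentiable $f$. Theorem 1 will show that this property depends on $\alpha$ and $\beta$ only through $r=\alpha/\beta\ge1$.

### 2.2. Three Preliminary Lemmas

Let $\epsilon_\sigma(x)\triangleq(rG(x)/\sigma)^{1/(\alpha+\beta)}$, and define

$$H_\sigma(x)\triangleq f(x)+M_\sigma G(x)^{\frac1{r+1}},\qquad M_\sigma\triangleq(r+1)\Big(\frac\sigma r\Big)^{\frac r{r+1}}. \tag{5}$$

The first lemma is essentially contained in [11].

**Lemma 1.** *We have $F_\sigma(x,\epsilon)\ge H_\sigma(x)$, with equality when $\epsilon=\epsilon_\sigma(x)$. Furthermore, the following hold for all sufficiently large $\sigma$.*

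*(i) If $(x,\epsilon)$ is a local solution of Problem $(\mathrm P_\sigma)$ with finite value, then $x$ is a local minimizer of $H_\sigma$ on $X$. If also $x\in K$, then $x$ is a local solution of Problem (P).*

*(ii) If the penalty function is exact for $f$, then $H_\sigma\ge\min_Kf$ on $X$.*

*Proof.* Differentiation shows that $F_\sigma(x,\cdot)$ strictly decreases up to $\epsilon_\sigma(x)$, where its value is $H_\sigma(x)$, and strictly increases afterwards. For large $\sigma$, we have $\epsilon_\sigma<\bar\epsilon$ on $X$. Hence, in (i), we must have $\epsilon=\epsilon_\sigma(x)$. The assertions in (i) follow because $\epsilon_\sigma$ is continuous and $H_\sigma=f$ on $K$.

For (ii), let $x$ minimize $H_\sigma$ on $X$. Then $(x,\epsilon_\sigma(x))$ solves Problem $(\mathrm P_\sigma)$ with value at most $\min_Kf$. Exactness gives $x\in K$, and so $H_\sigma(x)\ge\min_Kf$. □

Fix $\Lambda\ge1$ such that $\|\nabla\varphi\|\le\Lambda$ on $X\times\Omega$.

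**Lemma 2.** *There exists $\eta\in(0,1)$ with the following property. If $x\in X$ and $|V(x)|\le\eta$, then the closed ball of radius $\eta$ about $x$ lies in $X$, and there is a unit vector $p=p(x)$ such that*

$$p^\top\nabla\varphi(x',\omega)\le-\eta\quad\text{whenever }\|x'-x\|\le\eta\text{ and }\varphi(x',\omega)\ge-\eta. \tag{6}$$

*Furthermore:*

*(i) If $0<V(x)\le\eta^2$ and $t=\eta V(x)/(2\Lambda)$, then there exists $y\in Z$ such that $\varphi(x,\cdot)\ge t$ on $\Omega(y,t)$.*

*(ii) If $y\in Z$, $0<\tau\le\eta$ and $x=y-\tau p(y)$, then $\varphi(x,\cdot)\ge\eta\tau$ on $\Omega(y,0)$, and $G(x)\le\Lambda^2\tau^2\mu(\Omega(y,\Lambda\tau))$.*

*Proof.* For $y\in Z$, take a unit vector $p$ as in (H2). Since $\Omega$ is compact, there exists $\eta_y>0$ such that $p^\top\nabla\varphi(x',\omega)\le-\eta_y$ whenever $\|x'-y\|\le2\eta_y$ and $\varphi(x',\omega)\ge-\eta_y$. By (H1), we may assume that the closed ball of radius $2\eta_y$ about $y$ lies in $X$. Finitely many of the open balls $B(y,\eta_y)$ cover $Z$, and they also cover $\{x\in X:|V(x)|\le\eta\}$ when $\eta$ is small. Taking $\eta$ below their radii proves the first assertion.

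By (6), a constraint function cannot cross the level $-\eta$ upwards in the direction $p$. Thus, if $\tau\ge0$ and both $x'$ and $x'+\tau p$ are within distance $\eta$ of $x$, then

$$\varphi(x'+\tau p,\omega)>-\eta\quad\Longrightarrow\quad\varphi(x',\omega)\ge\varphi(x'+\tau p,\omega)+\eta\tau. \tag{7}$$

In (i), it follows from (7) that $V(x+\tau p)\le0$ for $\tau=V(x)/\eta$. Hence, $y=x+\tau p\in Z$ for some $\tau\in[V(x)/\Lambda,V(x)/\eta]$. Applying (7) again gives $\varphi(x,\cdot)\ge-t+\eta\tau\ge t$ on $\Omega(y,t)$.

The first inequality in (ii) is a case of (7). The second holds because $\varphi(x,\omega)\le\varphi(y,\omega)+\Lambda\tau$ and $\varphi(y,\omega)\le0$. □

Note from (7) that $V$ takes both signs in every neighborhood of a point of $Z$.

**Lemma 3.** *Suppose that $y\in Z$ and $\mu(\Omega(y,t))=O(t^s)$ as $t\to0$. Let $\omega_0$ be active at $y$. If $r<1+s$, then the penalty function is not exact for $f=-\varphi(\cdot,\omega_0)$.*

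*Proof.* We have $\min_Kf=f(y)=0$. For each fixed $\sigma$, Lemma 2(ii) gives

$$H_\sigma(y-\tau p(y))\le-\eta\tau+O\big(\tau^{\frac{2+s}{1+r}}\big).$$

This is negative for small $\tau$, and so Lemma 1(ii) rules out exactness. □

## 3. Exactness Results

We begin with a criterion for a given weight. Condition (b) below has the form (4) when $r=1$. The connection between exactness and error bounds of this kind is well known; see, for example, [5].

**Theorem 1.** *For a weight $\mu$ and a ratio $r\ge1$, the following are equivalent.*

*(a) The weight $\mu$ is $r$-exact.*

*(b) There exists $L>0$ such that $V(x)_+^{r+1}\le LG(x)$ for all $x\in X$.*

*(c) There exists $c>0$ such that $\mu(\Omega(y,t))\ge ct^{r-1}$ for all $y\in Z$ and $t\in(0,1]$.*

*Proof.* Suppose that (c) holds. If $0<V(x)\le\eta^2$, then Lemma 2(i) gives $G(x)\ge ct^{r+1}$ with $t=\eta V(x)/(2\Lambda)$. On the compact subset of $X$ where $V\ge\eta^2$, the function $G$ is bounded away from zero. This proves (b). Conversely, (b) and Lemma 2(ii) give

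$$(\eta\tau)^{r+1}\le L\Lambda^2\tau^2\mu(\Omega(y,\Lambda\tau)),\qquad 0<\tau\le\eta.$$

Since $\Omega(y,t)$ increases with $t$, this proves (c).

Now assume (b), and let $(x,\epsilon)$ be a local solution of Problem $(\mathrm P_\sigma)$ with value at most $B$. By Lemma 1(i), it suffices to exclude $V(x)>0$ for large $\sigma$. From (5) and (b),

$$V(x)\le L^{\frac1{r+1}}\,\frac{B-\min_Xf}{M_\sigma}\le\eta$$

for large $\sigma$. Thus, if $V(x)>0$, then $x$ is an interior local minimizer of $H_\sigma$, and (6) yields

$$p^\top\nabla G(x)\le-2\eta\int_\Omega\varphi(x,\omega)_+\,d\mu(\omega)\le-\frac{2\eta G(x)}{V(x)}.$$

Consequently,

$$0=p^\top\nabla H_\sigma(x)\le\|\nabla f(x)\|-\frac{2\eta M_\sigma}{r+1}\,\frac{G(x)^{1/(r+1)}}{V(x)}\le\max_X\|\nabla f\|-\frac{2\eta M_\sigma}{(r+1)L^{1/(r+1)}}.$$

This is impossible for large $\sigma$, and (a) follows.

Finally, suppose that (b) fails. Then there are points $x_j\in X$ with $v_j\triangleq V(x_j)>0$ and $\gamma_j\triangleq G(x_j)^{1/(r+1)}/v_j\to0$. Since $G(x_j)\to0$, compactness gives $v_j\to0$. Passing to a subsequence, we may assume that $v_1\le\eta$ and $v_{j+1}\le v_j/4$. On the ball $B(x_j,v_j/(2\Lambda))\subset X$, we have $v_j/2\le V\le3v_j/2$. These balls are therefore disjoint from each other and from $K$.

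Let $\chi$ be a smooth function supported in the open unit ball with $\chi(0)=1$, and define

$$f(x)\triangleq-\sum_{j}\sqrt{\gamma_j}\,v_j\,\chi\big(2\Lambda(x-x_j)/v_j\big).$$

The terms have disjoint supports and tend to zero in the $C^1$ norm, so $f$ is continuously differentiable. It vanishes on $K$. But for each $\sigma$, the value $H_\sigma(x_j)=v_j(M_\sigma\gamma_j-\sqrt{\gamma_j})$ is negative for large $j$. By Lemma 1(ii), condition (a) fails. □

In particular, an $r$-exact weight remains exact when $r$ is increased. If $\Omega=[0,1]^d$ and $\varphi$ is uniformly Lipschitz in $\omega$, then Lebesgue measure satisfies (c) with $r=d+1$. To find better weights, we use two standard facts from measure theory (see [3]).

**(F1)** A continuous surjection between compact metric spaces has a Borel right inverse.

**(F2)** Let $\theta$ be a finite Borel measure on $\mathbb R^k$, and let $\rho$ be the density of its absolutely continuous part. For almost every $w$, the total variation of $\theta-\rho(w)\,\mathrm{Leb}$ on $B(w,\delta)$ is $o(\delta^k)$ as $\delta\to0$. In particular, $\theta(B(w,\delta))=O(\delta^k)$. The same holds on a compact $C^1$ hypersurface with its area measure.

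Let $z\in\mathbb R^n$, and let $P(z)$ be a point of $K$ nearest to $z$. By the Karush–Kuhn–Tucker theorem, which applies under (H1) and (H2) (see [12]), there is a nonnegative measure $\lambda_z$, carried by at most $n$ indices with $\varphi(P(z),\omega)=0$, such that

$$z-P(z)=\int_\Omega\nabla\varphi(P(z),\omega)\,d\lambda_z(\omega). \tag{8}$$

By (6) and the choice of $\Lambda$, its total mass $|\lambda_z|$ satisfies

$$\eta|\lambda_z|\le\|z-P(z)\|\le\Lambda|\lambda_z|. \tag{9}$$

As $z$ ranges over a compact set, the admissible tuples consisting of $z$, a nearest point, $n$ indices and $n$ masses form a compact set. Hence, by (F1), we may take all of these to be Borel functions of $z$. The next result shows that averaging the multipliers $\lambda_z$ gives a good weight.

**Theorem 2.** *Suppose that $\nabla\varphi(\cdot,\omega)$ is Lipschitz on $X$, with a constant $L_1$ independent of $\omega$. Then the weight*

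$$\mu\triangleq\mu_0+\int_X\lambda_z\,dz$$

*is $r$-exact for every $r\ge(n+1)/2$.*

*Proof.* The measure $\mu$ is finite by (9). Choose $\delta>0$ such that $3\Lambda\delta\le\eta$ and $L_1\delta(2+3\Lambda/\eta)\le1$. Let $y\in Z$, let $\omega_0$ be active at $y$, and put $\nu=\nabla\varphi(y,\omega_0)$. Then $\eta\le\|\nu\|\le\Lambda$. Consider the points

$$z=y+\tau\nu+w,\qquad \delta\le\tau\le2\delta,\quad w^\top\nu=0,\quad\|w\|\le\eta\delta/6.$$

Since $\|z-y\|\le3\Lambda\delta$, we have $z\in X$ and, by (9), $L_1(\tau+|\lambda_z|)\le1$.

Write $h=y-P(z)$. Taylor's formula at $y$ and the inequality $\varphi(P(z),\omega_0)\le0$ give $\nu^\top h\ge-\frac12L_1\|h\|^2$. Now use Taylor's formula at $P(z)$, together with (8) and the identity $z-P(z)=h+\tau\nu+w$. We obtain

$$\begin{aligned}0\ge\int_\Omega\varphi(y,\omega)\,d\lambda_z(\omega)&\ge(h+\tau\nu+w)^\top h-\tfrac12L_1|\lambda_z|\,\|h\|^2\\&\ge\tfrac12\|h\|^2-\|w\|\,\|h\|\ \ge\ -\tfrac12\|w\|^2.\end{aligned} \tag{10}$$

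It follows that $\|h\|\le2\|w\|$. Hence, $\|z-P(z)\|\ge\eta\delta-3\|w\|\ge\eta\delta/2$, and (9) gives $|\lambda_z|\ge m_0\triangleq\eta\delta/(2\Lambda)$.

On the other hand, $\varphi(y,\cdot)\le0$, and so (10) implies

$$\lambda_z\big(\Omega\setminus\Omega(y,t)\big)\le\frac{\|w\|^2}{2t}.$$

Thus, $\lambda_z(\Omega(y,t))\ge m_0/2$ whenever $\|w\|^2\le m_0t$. The corresponding points $z$ fill a cylinder of height at least $\eta\delta$ and radius $\min\{\eta\delta/6,\sqrt{m_0t}\}$. Integrating over this cylinder gives $\mu(\Omega(y,t))\ge ct^{(n-1)/2}$ for $t\in(0,1]$, with $c>0$ independent of $y$. The result follows from Theorem 1. □

We now determine the least ratio for two classes of problems. A set is called *definable* if it belongs to a fixed o-minimal structure on the real field. Semialgebraic sets and compact subanalytic sets are the main examples. We use cell decomposition and dimension theory for definable sets as presented in [7], together with the Yomdin–Gromov theorem in the following form [1, Theorem 4.1].

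**(F3)** A bounded definable set of dimension $k$ is the union of the images of finitely many $C^2$ maps on $(0,1)^k$ whose derivatives of order at most two are bounded.

**Theorem 3.** *Suppose that $\varphi(x,\omega)=a(\omega)^\top x-b(\omega)$ and that $K$ is definable. Let $Z_0$ be the set of points of $\partial K$ near which $\partial K$ is a $C^2$ hypersurface, and let $k$ be the largest number of nonzero principal curvatures at a point of $Z_0$. Then an $r$-exact weight exists if and only if*

$$r\ge1+\frac k2.$$

*If $1\le r<1+k/2$, then for every weight there is a linear objective for which the penalty function is not exact.*

*Proof.* After a translation, we may assume that $0\in K$ and $V(0)<0$. Then $b$ is bounded above and below by positive constants, and

$$\varphi(x,\omega)=b(\omega)\big(\xi(\omega)^\top x-1\big),\qquad\xi\triangleq a/b.$$

The set $Z_0$ is definable. It is dense in $Z$, because the boundary of the convex body $K$ is locally the graph of a definable function.

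For $y\in Z_0$, let $\nu(y)$ be the outer unit normal, and put $e(y)=\nu(y)/(\nu(y)^\top y)$. Since $\nu^\top dy=0$ on $Z_0$, we have

$$de=\frac{d\nu-e\,(y^\top d\nu)}{\nu^\top y},\qquad \nu=\frac e{\|e\|}.$$

Hence, $de$ and $d\nu$ have the same rank, whose largest value is $k$. The closure $E$ of $e(Z_0)$ is therefore a definable set of dimension $k$.

The supporting hyperplane at $y\in Z_0$ is unique, so $\xi(\omega)=e(y)$ for every index active at $y$. By compactness, $E\subset\xi(\Omega)$. Thus, (F1) gives a Borel map $\iota:E\to\Omega$ such that $\xi\circ\iota$ is the identity. Also, since $Z_0$ is dense, $\max_{e\in E}e^\top y=1$ for every $y\in Z$.

We first construct the weight. If $k=0$, then $E$ is finite, and adding unit masses on $\iota(E)$ to $\mu_0$ gives condition (c) of Theorem 1 with $r=1$. Suppose from now on that $k\ge1$, and let $\psi_j$ be the maps provided for $E$ by (F3). Each extends to a map $[0,1]^k\to E$ with a Lipschitz derivative. Therefore, the periodic maps

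$$\Psi_j(s)\triangleq\psi_j(\sin^2s_1,\dots,\sin^2s_k),\qquad s\in\mathbb R^k,$$

also have Lipschitz derivatives. (This substitution serves the same purpose as the boundary grid points in [15].) Let $\mu$ be the sum of $\mu_0$ and the images of Lebesgue measure on $[0,\pi]^k$ under the maps $\iota\circ\Psi_j$.

For $y\in Z$, one of the functions $\Psi_j(\cdot)^\top y$ attains its maximum value $1$ at some point $s^0$. Its gradient vanishes there. Hence,

$$\varphi\big(y,\iota(\Psi_j(s))\big)\ge-C\|s-s^0\|^2,$$

with $C$ independent of $y$. By periodicity, $\mu(\Omega(y,t))\ge ct^{k/2}$ for $t\in(0,1]$, and so $\mu$ is $(1+k/2)$-exact.

Conversely, let $\mu$ be any weight. Fix $y\in Z_0$ and write $\nu=\nu(y)$. For some $\delta>0$, the ball $B(y-\delta\nu,\delta)$ lies in $K$. Thus, for $\omega\in\Omega(y,t)$, the vector $\xi=\xi(\omega)$ satisfies

$$0\le\delta\big(\|\xi\|-\xi^\top\nu\big)\le1-\xi^\top y=O(t).$$

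The component of $\xi$ orthogonal to $\nu$ has squared norm $\|\xi\|^2-(\xi^\top\nu)^2=O(t)$. Combining this with $\xi^\top y=1+O(t)$ gives

$$\|\xi(\omega)-e(y)\|=O(\sqrt t\,),\qquad\omega\in\Omega(y,t).$$

Choose a linear map $\Pi:\mathbb R^n\to\mathbb R^k$ such that $\Pi\circ e$ has rank $k$ at some point. Then $\Pi(e(Z_0))$ has nonempty interior. We can therefore choose $y\in Z_0$ so that (F2) holds at $\Pi e(y)$ for the image of $\mu$ under $\Pi\circ\xi$. For this $y$, we have $\mu(\Omega(y,t))=O(t^{k/2})$. Lemma 3 completes the proof. □

For a Euclidean ball, $k=n-1$. Hence, the bound in Theorem 2 cannot be lowered. Note also that the least ratio in Theorem 3 depends only on $K$, and not on the linear system that describes it.

The next result concerns nonlinear constraints on the index sets considered in [11].

**Theorem 4.** *Suppose that $\Omega\subset\mathbb R$ is a finite union of disjoint compact intervals and points, and that $\varphi$ is real analytic on a neighborhood of $X\times\Omega$. Then there exist a number*

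$$r^*\in\{1\}\cup\Big\{1+\frac1{2m}:m=1,2,\dots\Big\}$$

*and a finite set $A\subset\Omega$ with the following properties.*

*(i) Lebesgue measure plus unit masses on $A$ is an $r$-exact weight for every $r\ge r^*$.*

*(ii) No weight is $r$-exact for $1\le r<r^*$.*

*(iii) We have $r^*=1$ if and only if finitely many of the constraints (1b) define $K$ within $X$.*

*Proof.* The set $\Gamma=\{(y,\omega)\in Z\times\Omega:\varphi(y,\omega)=0\}$ is compact and subanalytic. By cell decomposition, $Z$ is a finite union of connected $C^1$ cells $D$, over each of which $\Gamma$ consists of finitely many graphs of $C^1$ functions $\omega_l:D\to\Omega$ and bands between such graphs. After subdividing, we may assume that on each cell of dimension $n-1$, each $d\omega_l$ vanishes either everywhere or nowhere.

The cells of dimension $n-1$ have dense union in $Z$. Indeed, $V$ takes both signs in every small ball about a point of $Z$. Hence, $Z$ disconnects that ball, which a definable set of dimension less than $n-1$ cannot do.

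Call a cell of dimension $n-1$ *fixed* if one index is active at all of its points, and *moving* otherwise. Let $A$ consist of one such index for each fixed cell, together with the isolated points of $\Omega$. By continuity, $A$ contains an active index for each point in the closure of a fixed cell. If there are no moving cells, then Theorem 1 gives (i) with $r^*=1$, and (ii) is vacuous.

Suppose that there is a moving cell $D$. There is no band over $D$, since analyticity would then make an entire component of $\Omega$ active throughout $D$. Also, no $\omega_l$ is constant. Thus, each $\omega_l$ is a submersion, and its values lie in the interior of $\Omega$. It follows that $\omega_l(y)$ is a zero of the nonpositive function $\varphi(y,\cdot)$ of finite even order. Let $q(y)$ be the largest of these orders, let $2m$ be the minimum of $q$ over all moving cells, and put $r^*=1+1/(2m)$.

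Let $y$ lie in the closure of a moving cell. By compactness, there is an index $\omega$ in a nondegenerate interval of $\Omega$ at which $\varphi(y,\cdot)$ and its first $2m-1$ derivatives vanish. Taylor's formula gives $\varphi(y,\omega')\ge-C|\omega'-\omega|^{2m}$ on that interval, with $C$ independent of $y$. Hence, $\Omega(y,t)$ has length at least $ct^{1/(2m)}$ for $t\in(0,1]$. Every other point of $Z$ has an active index in $A$, and (i) follows from Theorem 1.

For (ii), choose a point of a moving cell $D$ at which $q=2m$. By continuity of the derivatives, $q\le2m$ on a neighborhood of this point in $D$. Let $\mu$ be any weight. The inverse image of a null set under a submersion is null, so this neighborhood contains a point $y$ such that (F2) holds for $\mu$ at every $\omega_l(y)$. For small $t$, the set $\Omega(y,t)$ lies within distance $O(t^{1/(2m)})$ of these indices. Thus, $\mu(\Omega(y,t))=O(t^{1/(2m)})$, and Lemma 3 applies.

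It remains to prove (iii). If $r^*=1$, then $A$ contains an active index for every $y\in Z$. By Lemma 2(i), every $x\in X$ with $0<V(x)\le\eta^2$ violates a constraint indexed by $A$. Finitely many further constraints exclude the compact subset of $X$ where $V\ge\eta^2$. Conversely, if finitely many constraints define $K$, then one of them is active at each point of $\partial K$. A weight with atoms at their indices satisfies condition (c) of Theorem 1 with $r=1$. □

Thus, in the setting of Theorem 4, a change of measure can make an inequality of the form (4) hold throughout $X$ only when Problem (P) reduces to a finite nonlinear program.

We now turn to the size of the penalty parameter. To fix the scale, let the constraints be linear with unit normals, and let $\mu(\Omega)=1$. Define the *local threshold* $\sigma^*(\mu)\in[0,\infty]$ as the infimum of all $\sigma>0$ for which $K$ has a neighborhood $U\subset X$ such that

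$$F_\sigma\ge\min_Kf\ \text{ on }U\times[0,\bar\epsilon]\quad\text{for every objective with }\|\nabla f\|\le1.$$

Let $\Sigma\triangleq\{z\in\mathbb R^n:\operatorname{dist}(z,K)=1\}$. Since $K$ is convex, $\Sigma$ is a compact convex $C^1$ hypersurface whose outer unit normal $u(z)\triangleq z-P(z)$ is $1$-Lipschitz. Hence, its principal curvatures $\kappa_i(z)$ exist almost everywhere and lie in $[0,1]$. With $dz$ denoting area measure on $\Sigma$, define

$$J(z)\triangleq\prod_{i=1}^{n-1}\sqrt{\kappa_i(z)\big(1-\kappa_i(z)\big)},\qquad\mathcal A(K)\triangleq\int_\Sigma J(z)\,dz.$$

Suppose that $\partial K$ is $C^2$, with normal $\nu$ and principal curvatures $k_i$. Then the map $y\mapsto y+\nu(y)$ has Jacobian $\prod_i(1+k_i)$, and $\kappa_i=k_i/(1+k_i)$. In this case, $\mathcal A(K)$ is the integral over $\partial K$ of the square root of the Gauss curvature. The following theorem, proved in Section 4, needs neither smoothness nor definability of $K$.

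**Theorem 5.** *Suppose that $\varphi(x,\omega)=a(\omega)^\top x-b(\omega)$ with $\|a(\omega)\|=1$, and let $r=(n+1)/2$. Then*

$$\inf_{\mu}\sigma^*(\mu)=r\left(\frac{\mathcal A(K)}{c_n\,(r+1)^{r+1}}\right)^{1/r}, \tag{11}$$

*where the infimum is taken over all weights of total mass one, and*

$$c_n\triangleq\int_{\mathbb R^{n-1}}\big(1-\tfrac12\|v\|^2\big)_+^2\,dv.$$

## 4. Proof of Theorem 5

The proof has four steps. We express the threshold through the growth of $G$, derive a local expansion on $\Sigma$, and then prove two matching bounds.

### 4.1. Preliminaries

The points at distance $t>0$ from $K$ are exactly the points $x(z,t)\triangleq P(z)+tu(z)$, $z\in\Sigma$. For any weight, define

$$\ell(\mu)\triangleq\liminf_{t\to0}\ \inf_{z\in\Sigma}\frac{G(x(z,t))}{t^{r+1}}.$$

The condition defining $\sigma^*(\mu)$ holds if and only if $M_\sigma G^{1/(r+1)}\ge\operatorname{dist}(\cdot,K)$ near $K$. Sufficiency follows from $F_\sigma\ge H_\sigma$ and $f(x)\ge\min_Kf-\operatorname{dist}(x,K)$. For necessity at $x(z,t)$, take the objective $x\mapsto-u(z)^\top x$ and $\epsilon=\epsilon_\sigma(x(z,t))$, which is less than $\bar\epsilon$ for small $t$.

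Thus, the condition holds when $M_\sigma^{r+1}\ell(\mu)>1$ and fails when $M_\sigma^{r+1}\ell(\mu)<1$. By (5),

$$\sigma^*(\mu)=r\big[(r+1)^{r+1}\ell(\mu)\big]^{-1/r}.$$

It therefore suffices to show that

$$\sup_\mu\frac{\ell(\mu)}{\mu(\Omega)}=\frac{c_n}{\mathcal A(K)}, \tag{12}$$

where the supremum is over all weights, and the right-hand side is infinite if $\mathcal A(K)=0$.

### 4.2. Definition and Expansion of $\Delta$

For $z,z'\in\Sigma$, write $u=u(z)$ and $u'=u(z')$, and define

$$\Delta(z,z')\triangleq u'^\top\big(P(z')-P(z)\big)\ge0.$$

Then

$$u'^\top\big(x(z,t)-P(z')\big)=t\,u'^\top u-\Delta(z,z'). \tag{13}$$

The vectors $u'-u$ and $P(z')-P(z)$ sum to $z'-z$, and their inner product is $\Delta(z,z')+\Delta(z',z)$. Hence,

$$\Delta(z,z')\le\tfrac14\|z'-z\|^2. \tag{14}$$

Let $\bar z$ be a point of $\Sigma$ at which the normal is differentiable along $\Sigma$. Nearby points of $\Sigma$ have the form $z=\bar z+w-g(w)u(\bar z)$ with $w\perp u(\bar z)$, where

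$$\nabla g(w)=Sw+o(\|w\|),\qquad g(w)=\tfrac12w^\top Sw+o(\|w\|^2).$$

Here, $S$ is symmetric with eigenvalues $\kappa_i(\bar z)$. The normal at $z$ is $(u(\bar z)+\nabla g(w))/\sqrt{1+\|\nabla g(w)\|^2}$. If $z'$ has coordinate $w'$, then

$$\Delta(z,z')=u'^\top(z'-z)-\tfrac12\|u'-u\|^2=\frac{\nabla g(w')^\top(w'-w)-g(w')+g(w)}{\sqrt{1+\|\nabla g(w')\|^2}}-\tfrac12\|u'-u\|^2.$$

With $Q\triangleq S-S^2$, it follows that

$$\Delta(z,z')=\tfrac12(w'-w)^\top Q(w'-w)+o\big(\|w\|^2+\|w'\|^2\big). \tag{15}$$

The matrix $Q$ is positive semidefinite and $\det Q=J(\bar z)^2$. Therefore,

$$\int_{\mathbb R^{n-1}}\big(1-\tfrac12v^\top Qv\big)_+^2\,dv=\frac{c_n}{J(\bar z)}, \tag{16}$$

with both sides infinite when $J(\bar z)=0$.

Suppose now that $J(\bar z)>0$. Then (15) shows that $\bar z$ is an isolated zero of $\Delta(\bar z,\cdot)$. This has two consequences.

First, $u(\bar z)$ is the only outer unit normal of $K$ at $P(\bar z)$. Otherwise, since $K$ has interior points, there would be an arc of such normals $v$ starting at $u(\bar z)$, and $\Delta(\bar z,\cdot)$ would vanish on the arc $P(\bar z)+v$ in $\Sigma$.

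Second, $\bar z$ is the only zero of $\Delta(\bar z,\cdot)$. Indeed, if $\Delta(\bar z,z')=0$, then $u'$ is normal to $K$ at $P(\bar z)$, and so $u'=u(\bar z)$. The segment from $\bar z$ to $z'$ then lies in $\Sigma$ and consists of zeros, which forces $z'=\bar z$.

### 4.3. An Upper Bound for $\ell(\mu)$

We may assume in this step that $\mathcal A(K)>0$. The map $u$ takes $\Sigma$ onto the unit sphere. By (F1), there is a Borel map $\zeta:\Omega\to\Sigma$ with $u(\zeta(\omega))=a(\omega)$. Given a weight $\mu$, let $\theta$ be its image under $\zeta$, and let $\rho$ be the density of the absolutely continuous part of $\theta$.

Since $P(\zeta(\omega))$ is feasible, we have $\varphi(x,\omega)\le a(\omega)^\top(x-P(\zeta(\omega)))$. Thus, by (13),

$$G(x(\bar z,t))\le\int_\Sigma\big(t-\Delta(\bar z,z')\big)_+^2\,d\theta(z').$$

Suppose that $J(\bar z)>0$ and that (F2) holds for $\theta$ at $\bar z$. By Section 4.2 and compactness, the integrand vanishes outside a ball of radius $O(\sqrt t\,)$ about $\bar z$. Note that $r+1=2+(n-1)/2$. Hence, replacing $d\theta$ by $\rho(\bar z)\,dz'$ changes the integral by $o(t^{r+1})$. Substituting $w'=\sqrt t\,v$ and using (15) and (16), we obtain

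$$\ell(\mu)\le\limsup_{t\to0}\frac{G(x(\bar z,t))}{t^{r+1}}\le\frac{c_n\rho(\bar z)}{J(\bar z)}. \tag{17}$$

This holds almost everywhere on $\{J>0\}$. Multiplying by $J$ and integrating gives $\ell(\mu)\mathcal A(K)\le c_n\mu(\Omega)$, which is one half of (12).

### 4.4. Construction of Nearly Optimal Weights

For $z'\in\Sigma$, let $\hat\lambda_{z'}\triangleq|\lambda_{z'}|\,\lambda_{z'}$. By (8), we have $\int\varphi(x,\cdot)\,d\lambda_{z'}=u'^\top(x-P(z'))$. The Cauchy–Schwarz inequality and (13) then give

$$\int_\Omega\varphi(x(z,t),\omega)_+^2\,d\hat\lambda_{z'}(\omega)\ge\big(t\,u'^\top u-\Delta(z,z')\big)_+^2. \tag{18}$$

By (9), the mass of $\hat\lambda_{z'}$ is at most $\eta^{-2}$. If $J(z')>0$, then Section 4.2 shows that every index active at $P(z')$ has $a(\omega)=u'$. In this case, the mass is exactly one.

Fix $\gamma>0$ and define

$$I(z,t)\triangleq\int_\Sigma\big(J(z')+\gamma\big)\big(t\,u'^\top u-\Delta(z,z')\big)_+^2\,dz'.$$

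Call a pair $(z,t)$ *deficient* if $I(z,t)<c_nt^{r+1}$. Let $U_j$ be the union of the sets $\Sigma\cap B(z,\sqrt t\,)$ over all deficient pairs with $t\le1/j$. These sets are relatively open and decrease with $j$. We claim that their areas tend to zero.

Let $\bar z$ be a Lebesgue point of $J$ at which (15) holds, and fix $R>0$. For $\|z-\bar z\|<\sqrt t$, restrict the integral $I(z,t)$ to the points with $w'=w+\sqrt t\,v$ and $\|v\|\le R$. Uniformly in these $z$ and $v$,

$$t\,u'^\top u-\Delta(z,z')=t\big(1-\tfrac12v^\top Qv+o(1)\big),\qquad dz'=(1+o(1))\,t^{(n-1)/2}\,dv.$$

All of these points lie within distance $O(\sqrt t\,)$ of the Lebesgue point $\bar z$. Therefore,

$$\liminf_{t\to0}\ \inf_{\|z-\bar z\|<\sqrt t}\frac{I(z,t)}{t^{r+1}}\ge\big(J(\bar z)+\gamma\big)\int_{\|v\|\le R}\big(1-\tfrac12v^\top Qv\big)_+^2\,dv.$$

By (16), the right-hand side is strictly greater than $c_n$ for large $R$. Hence, $\bar z\notin U_j$ for large $j$. Since this applies to almost every $\bar z$, the claim follows. Choose $j$ so that $U_j$ has area at most $\gamma$.

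We now add mass over $U_j$ to deal with the deficient pairs. There is a constant $c>0$, depending only on $\Sigma$, such that $\Sigma\cap B(z,\sqrt t\,)$ has area at least $ct^{(n-1)/2}$ for all $z\in\Sigma$ and $t\le1$. On this set, $u'^\top u\ge1/2$, and (14) gives $t\,u'^\top u-\Delta(z,z')\ge t/4$. Put $C=16c_n/c$ and define the weight

$$\mu\triangleq\gamma\mu_0+\int_\Sigma\big(J(z')+\gamma+C\,\mathbf 1_{U_j}(z')\big)\,\hat\lambda_{z'}\,dz'.$$

Let $t\le1/j$. If $(z,t)$ is not deficient, then (18) gives $G(x(z,t))\ge I(z,t)\ge c_nt^{r+1}$. If it is deficient, then $\Sigma\cap B(z,\sqrt t\,)\subset U_j$, and (18) gives

$$G(x(z,t))\ge C\cdot ct^{(n-1)/2}\cdot\frac{t^2}{16}=c_nt^{r+1}.$$

Thus, $\ell(\mu)\ge c_n$. On the other hand,

$$\mu(\Omega)\le\mathcal A(K)+\gamma\big[\mu_0(\Omega)+\eta^{-2}(\operatorname{area}\Sigma+C)\big].$$

Letting $\gamma\to0$ proves (12), and hence Theorem 5. □

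Inequality (17) also restricts the form of an optimal weight. If $\mathcal A(K)>0$ and $\mu$ attains the infimum in (11), then $\rho\ge J/\mathcal A(K)$ almost everywhere. Since $\theta$ has mass one, this forces $d\theta=J\,dz/\mathcal A(K)$.

## 5. Examples

We illustrate the results with three problems. In each case, $X$ is a box containing $K$ in its interior, and ordinary constraints receive unit masses whenever Lebesgue measure is used.

**Example 1.** The second test problem in [11] is

$$\begin{aligned}\text{minimize}\quad&(x_1+x_2-2)^2+(x_1-x_2)^2+30[\min\{0,x_1-x_2\}]^2\\\text{subject to}\quad&x_1\cos\omega+x_2\sin\omega-1\le0,\quad\omega\in[0,\pi],\end{aligned}$$

with large bounds on the variables, which we list in (1b). The feasible set is the upper half of the unit disc joined to a rectangle, and the solution is $x^*=(1,1)/\sqrt2$. For Lebesgue measure, as $t\to0^+$,

$$f((1+t)x^*)=f(x^*)-4(\sqrt2-1)t+2t^2,\qquad G((1+t)x^*)\sim\frac{16\sqrt2}{15}\,t^{5/2}.$$

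The largest violation at $(1+t)x^*$ is $t$, so (4) fails. Moreover, by Lemma 1(ii), the penalty function is not exact for this objective when $r<3/2$. This includes the choice $\alpha=\beta=2$ made in [11]. The computations reported there use Simpson's rule, which involves only finitely many of the constraints.

Here $k=1$, and Theorem 3 shows that the least ratio is $3/2$. Lebesgue measure does not attain it. At an interior point $y$ of a vertical side, the set $\Omega(y,t)$ has length of order $t$, and so this weight is $r$-exact only for $r\ge2$. Adding unit masses at $0$ and $\pi$ makes it $3/2$-exact.

Finally, $J=1/2$ on a semicircle of radius two and $J=0$ almost everywhere else on $\Sigma$. Hence, $\mathcal A(K)=\pi$. Since $c_2=16\sqrt2/15$, formula (11) gives $\inf_\mu\sigma^*(\mu)\approx0.53$.

**Example 2.** For $d\ge2$, consider the robust constraint

$$\omega_1x_1+\omega_2x_2-1\le0,\qquad\omega\in\mathbb R^d,\quad\|\omega\|\le1.$$

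The feasible set is the unit disc, and $\Omega(y,t)$ is a cap with volume of order $t^{(d+1)/2}$. By Theorem 1, Lebesgue measure is $r$-exact if and only if $r\ge(d+3)/2$. The weight in Theorem 2 is $3/2$-exact for every $d$, and Theorem 3 shows that this ratio is optimal.

**Example 3.** For a positive integer $m$, consider the constraints

$$x_2-(x_1-\omega)^{2m}\le0,\quad\omega\in[-1,1],\qquad-1\le x_1\le1,\quad x_2\ge-1.$$

For every $m$, the feasible set is the rectangle $[-1,1]\times[-1,0]$. The moving cells lie on its upper side, where the active index $\omega=x_1$ has order $2m$. Thus, $r^*=1+1/(2m)$. Describing the same rectangle by four linear inequalities gives $r^*=1$. Hence, every value in Theorem 4 occurs, and for nonlinear constraints the least ratio is not determined by the feasible set.

## 6. Conclusion

We have treated the measure in the penalty function of [11] as a quantity to be optimized. Under (H1) and (H2), we have shown that: (i) for uniformly Lipschitz constraint gradients, the ratio $\alpha/\beta=(n+1)/2$ suffices for every compact index set; (ii) the least ratio is determined by curvature for definable linear problems, and by an order of contact for analytic problems on intervals; and (iii) for normalized linear problems at the ratio $(n+1)/2$, the infimum of the local thresholds is given by (11).

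The weights constructed here use information about the feasible set, and we have not examined the cost of computing them. It also remains to find a formula for the least ratio for nonlinear analytic constraints on index sets of dimension two or more, where Theorem 2 gives only an upper bound.
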